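# COMPLEX COMPLEMENTARITY PROBLEMS OVER NONPOLYHEDRAL CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT—For $n\ge2$ we construct nonpolyhedral cones in $C^n$ over which every consistent complementarity problem with a complex positive semidefinite, or copositive plus, matrix is solvable. The set of extreme rays of such a cone can have Hausdorff dimension $2n-4$, and no more.

The closed convex cones for which consistency implies solvability for all hermitian positive semidefinite matrices are characterized. The semialgebraic ones are polyhedral.

1\. **Introduction.** Write $\langle x,y\rangle=\operatorname{Re}y^Hx$ for $x,y\in C^n$. Subspaces, spans, dimensions and orthogonal complements are real unless they are called complex. The relative interior is denoted by ri. Throughout, $P$ is a closed convex cone and

$$P^*=\{w\mid \langle w,z\rangle\ge0\text{ for all }z\in P\}$$

is its *polar*. We use the following terms.

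(a) An *exposed face* of $P$ is a set $P\cap w^\perp$ with $w\in P^*$.

(b) $\operatorname{ext}P$ is the set of unit vectors that generate extreme rays of $P$.

(c) A *circular cone* of dimension $d$ is a cone isomorphic over $R$ to $\{(t,x)\in R\times R^{d-1}\mid t\ge|x|\}$.

(d) $M\in C^{n\times n}$ is *positive semidefinite* if $\langle z,Mz\rangle\ge0$ for all $z$. It is *copositive plus* on $P$ if this inequality holds for $z\in P$, with equality only when $(M+M^H)z=0$.

*Complementarity Problem:* Given $M\in C^{n\times n}$ and $q\in C^n$, find $z$ with

$$z\in P,\qquad q+Mz\in P^* \tag{1}$$

and $\langle z,q+Mz\rangle=0$.

The problem is *consistent* if (1) has a solution. We say that $P$ has property (C), (S) or (H) if every consistent problem over $P$ is solvable whenever $M$ is, respectively,

(C) copositive plus on $P$,

(S) positive semidefinite,

(H) hermitian and positive semidefinite.

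Thus (C)⇒(S)⇒(H).

The real prototype of (C) is Lemke's theorem [5] for the nonnegative orthant. McCallum [7] proved (S) for products of sectors. Berman [1, Theorem 7] and Mond [9] proved it for all polyhedral cones. For more general cones there are existence theorems under stronger hypotheses, such as strict consistency [4].

Gowda and Seidman [2] showed that in a finite-dimensional real space the analogue of (C) holds for polyhedral cones and for no others. This might seem to show that Berman's theorem is best possible. However, applied to $C^n=R^{2n}$, their converse requires solvability for all copositive plus *real-linear* maps, whereas the matrices in [1] are complex.

We show that this distinction changes the answer. For example, the cone

$$\Big\{z\in C^2\ \Big|\ \operatorname{Im}z_1-\frac{2(-1)^k}{k}\operatorname{Im}z_2+\frac1{k^2}\operatorname{Re}z_1+k\operatorname{Re}z_2\ge0,\quad k=1,2,\dots\Big\} \tag{2}$$

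has property (C) and is not polyhedral. We know of no earlier nonpolyhedral cone with any of the three properties. Since closed convex cones in $C^1$ are polyhedral, we assume $n\ge2$.

Section 2 constructs cones with property (C) for which $\operatorname{ext}P$ has any prescribed Hausdorff dimension up to $2n-4$. It also realizes every pointed closed convex cone of dimension at most $2n-3$ as a face of a cone with property (C).

Section 3 characterizes (H) geometrically and shows that it is strictly weaker than (S). We do not obtain such a characterization of (S) or (C).

Section 4 shows that, even under (H), the number $2n-4$ cannot be increased, nor can $2n-3$ when $n\ge3$. These bounds are therefore exact for all three properties. It also shows that no nonpolyhedral example is semialgebraic.

2\. **Solvability over nonpolyhedral cones.** The examples in this section all come from the following theorem.

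THEOREM 1. *Let $f_1,f_2,\dots$ be a bounded sequence of real-linear functionals on $C^n$, and put*

$$P=\{z\mid f_k(z)+k\operatorname{Re}z_n\ge0,\ k=1,2,\dots\}, \tag{3}$$

$$E=\{y\in P\mid y\ne0,\ \operatorname{Re}y_n=0,\ \liminf_k f_k(y)=0\}.$$

*Suppose that every $y\in E$ satisfies*

$$y_n=0,\qquad f_k(y)>0\ \text{ for all }k,\qquad \inf_k f_k(iy)>0. \tag{4}$$

*Then $P$ is pointed and has property* (C). *If $E\ne\varnothing$, then $P$ has interior points and is not polyhedral.*

**Proof.** We first describe the geometry of $P$. Dividing the inequalities in (3) by $k$ shows that $P$ lies in the half-space $T=\{z\mid\operatorname{Re}z_n\ge0\}$. A nonzero $y\in P\cap(-P)$ would belong to $E$ and have $f_k(y)=0$, contrary to (4). So $P$ is pointed.

Let $0\ne y\in P\setminus E$. Then either $\operatorname{Re}y_n>0$ or $\liminf f_k(y)>0$. In both cases there is a neighborhood of $y$ in $T$ on which all but finitely many of the inequalities (3) hold. Hence

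$$\text{near each nonzero }y\in P\setminus E,\ P\text{ coincides with a polyhedral cone }P_0\supset P. \tag{5}$$

Next let $y\in E$. We claim that

$$P+Cy=T,\qquad P+Ry\supset\operatorname{int}T,\qquad P^*\cap y^\perp=T^*=R_+e_n, \tag{6}$$

where $e_n$ is the last coordinate vector. If $z\in T$, then $z+\lambda iy\in P$ for large $\lambda$ by (4). Since $y_n=0$, this gives the first assertion. If $z\in\operatorname{int}T$, then $z$ violates only finitely many inequalities, so $z+\lambda y\in P$ for large $\lambda$. This gives the second assertion, and the third follows from it.

By (4), all points of $T$ near $iy$ lie in $P$, so $P$ has interior points. Also $\liminf f_k(\lambda y-iy)<0$ for every real $\lambda$. Thus $-iy\in T\setminus(P+Ry)$, so $P+Ry$ is not closed and $P$ is not polyhedral.

We now prove (C). Let $M$ be copositive plus on $P$, and let $z^0\in P$ and $w^0=q+Mz^0\in P^*$. For $j=1,2,\dots$ there is a vector $z^j$ with

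$$z^j\in P,\qquad w^j=q+Mz^j+z^j/j\in P^*,\qquad\langle z^j,w^j\rangle=0. \tag{7}$$

Indeed, take $r>j|q|$. By the Hartman–Stampacchia theorem [3], the compact convex set $\{z\in P\mid|z|\le r\}$ contains a point $z^j$ such that $\langle w^j,z-z^j\rangle\ge0$ for all $z$ in that set. Taking $z=0$ gives $|z^j|\le j|q|<r$. The inequality therefore holds for all $z\in P$, which is (7).

If $(z^j)$ has a convergent subsequence, its limit solves the problem. Otherwise we may assume that $|z^j|\to\infty$ and $z^j/|z^j|\to y\in P$. From (7) and copositivity,

$$My=\lim w^j/|z^j|\in P^*,\qquad\langle y,My\rangle=0,\qquad\langle q,y\rangle\le0.$$

Hence $M^Hy=-My$, and

$$\langle q+Mz,y\rangle+\langle z,My\rangle=\langle q,y\rangle\qquad\text{for all }z. \tag{8}$$

For $z=z^0$ both terms on the left are nonnegative. It follows that

$$\langle w^0,y\rangle=\langle z^0,My\rangle=\langle q,y\rangle=0. \tag{9}$$

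Suppose that $y\notin E$, and take $P_0$ as in (5). For large $j$, the functional $\langle w^j,\cdot\rangle$ has a local minimum $0$ on $P_0$ at $z^j/|z^j|$, so $w^j\in P_0^*$. Pass to a subsequence for which all $z^j$ lie in the relative interior of one face of $P_0$. This face contains $y$. It is orthogonal to every $w^j$, and hence to $My$. Now (8) with $z=z^j$ gives $\langle z^j,y\rangle/j=0$, which contradicts $z^j/|z^j|\to y$.

Therefore $y\in E$. By (6) and (9), both $w^0$ and $My$ are nonnegative multiples of $e_n$. If $My\ne0$, then (9) gives $\operatorname{Re}z^0_n=0$, and $z^0$ is a solution.

It remains to treat $My=0$. Since $M$ is complex-linear, both $M$ and $M^H$ then vanish on the whole complex line $Cy$. Consequently $\langle z,Mz\rangle\ge0$ on $P+Cy=T$, and hence on $T\cup(-T)=C^n$. The problem over the polyhedral cone $T$ is consistent, because $z^0\in T$ and $w^0\in T^*$. By [1, Theorem 7] it has a solution $x$.

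Choose $\zeta\in C$ with $z=x+\zeta y\in P$. Then $q+Mz=q+Mx\in T^*\subset P^*$. This vector is orthogonal to $x$ and to $Cy$, so $z$ solves the problem over $P$. □

THEOREM 2. *For every $\alpha\in[0,2n-4]$ there is a pointed nonpolyhedral cone $P\subset C^n$, with interior points and with property* (C), *such that $\operatorname{ext}P$ has Hausdorff dimension $\alpha$.*

**Proof.** Put $d=2n-3$. Choose a nonempty compact set of Hausdorff dimension $\alpha$,

$$X\subset\{b\in R^d\mid b_d=0,\ |b|\le1/3\}.$$

We need a sequence $(a^k)$ in $R^d$ with two properties.

(a) $|a^k|\le1$, $a^k\notin X$, and $\operatorname{dist}(a^k,X)\to0$.

(b) For every $b\in X$ and every unit vector $v\in R^d$, some subsequence satisfies $a^k\to b$ and $(a^k-b)/|a^k-b|\to v$.

To obtain one, list successively for $j=3,4,\dots$ the points of the grid $j^{-2}(Z+\frac12)^d$ within distance $2/j$ of $X$. Then (a) is clear. Property (b) holds because, for large $j$, a listed point lies within $\sqrt d/j^2$ of $b+v/j$.

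Define

$$\eta(z)=(\operatorname{Re}z_2,\operatorname{Im}z_2,\dots,\operatorname{Re}z_{n-1},\operatorname{Im}z_{n-1},\operatorname{Im}z_n)\in R^d,$$

$$\ell(a,z)=\operatorname{Im}z_1-2a\cdot\eta(z)+|a|^2\operatorname{Re}z_1,$$

where $\eta(z)=\operatorname{Im}z_2$ if $n=2$. Let $P$ be the cone (3) with $f_k=\ell(a^k,\cdot)$.

For $b\in X$ let $y^b$ be the vector with $y^b_1=1+i|b|^2$, $\eta(y^b)=b$ and $y^b_n=0$. Then

$$f_k(y^b)=|a^k-b|^2>0,\qquad f_k(iy^b)\ge1-2|a^k||b|-|a^k|^2|b|^2\ge\tfrac29. \tag{10}$$

In particular $y^b\in E$.

Let $z\in P$, $\operatorname{Re}z_n=0$ and $b\in X$. The polynomial $\ell(\cdot,z)$ is nonnegative at every $a^k$, so $\ell(b,z)\ge0$. If $\ell(b,z)=0$, then by (b) all its directional derivatives at $b$ are nonnegative. Its gradient there must vanish, which means that $\eta(z)=(\operatorname{Re}z_1)b$. Together with $\ell(b,z)=0$ this gives $z=(\operatorname{Re}z_1)y^b$, and $\operatorname{Re}z_1\ge0$ by (10). Thus

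$$R_+y^b=\{z\in P\mid\operatorname{Re}z_n=0,\ \ell(b,z)=0\} \tag{11}$$

is an extreme ray of $P$.

By (a), every $y\in E$ satisfies $\ell(b,y)=0$ for some $b\in X$. By (11) it is a positive multiple of $y^b$. So (10) gives (4), and Theorem 1 applies.

The map $b\mapsto y^b/|y^b|$ is bi-Lipschitz from $X$ onto $E\cap\operatorname{ext}P$. By (5), the remaining points of $\operatorname{ext}P$ are isolated, and so there are at most countably many. Hence $\operatorname{ext}P$ has dimension $\alpha$. □

Taking $n=2$, $X=\{0\}$ and $a^k=(-1)^k/k$ gives the cone (2).

THEOREM 3. *Every pointed closed convex cone $G$ of dimension at most $2n-3$ is isomorphic over $R$ to a face of a cone $P\subset C^n$ with property* (C).

**Proof.** Place $G$ in the $(2n-3)$-dimensional subspace $\{z\mid\operatorname{Im}z_1=0,\ z_n=0\}$ so that $\operatorname{Re}y_1\ge2c|y|$ on $G$ for some $c>0$. Let $(u^k)$ be a dense sequence among the unit vectors of $\operatorname{int}G^*$, the polar being taken in $C^n$. Define $P$ by (3) with

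$$f_k(z)=\operatorname{Im}z_1+\frac ck\langle u^k,z\rangle.$$

On the face $\{z\in P\mid\operatorname{Re}z_n=0\}$ we have $\operatorname{Im}z_1=\lim f_k(z)\ge0$. Equality forces $\langle u^k,z\rangle\ge0$ for all $k$, that is, $z\in G$. Conversely $G\subset P$. So $G$ is a face of $P$, and $E=G\setminus\{0\}$.

For $y\in E$ we have $y_n=0$, $f_k(y)>0$ and $f_k(iy)\ge\operatorname{Re}y_1-c|y|\ge c|y|$. Theorem 1 applies. □

In particular, circular cones and cones of positive semidefinite matrices occur as faces.

3\. **Solvability for hermitian matrices.** Property (H) can be tested on one complex line at a time.

THEOREM 4. *For a closed convex cone $P\subset C^n$ the following are equivalent.*

(a) *$P$ has property* (H).

(b) *Every consistent problem with $M=I-yy^H$, $|y|=1$, is solvable.*

(c) *Every $y\in P$ satisfies the two conditions*

$$P+Cy\ \text{ is closed}, \tag{12}$$

$$w\in P^*\cap y^\perp,\ \ \langle w,iy\rangle\ne0\ \ \Rightarrow\ \ \operatorname{cl}(P+Ry)\cap w^\perp\subset P+Ry. \tag{13}$$

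**Proof.** (a)⇒(b) is clear.

(b)⇒(c). We may assume that $|y|=1$. Let $M=I-yy^H$, the orthogonal projection onto $U=(Cy)^\perp$. The polar of $MP$ within $U$ is $P^*\cap U$, so Moreau's decomposition gives $U=(P^*\cap U)-\operatorname{cl}(MP)$. The convex set $(P^*\cap U)-MP$ is thus dense in $U$, and therefore equals $U$. It follows that the problem is consistent for every $q\in P^*+U$.

To prove (12), take $x\in\operatorname{cl}(P+Cy)$ and $w=0$. To prove (13), take $w$ as in (13) and $x\in\operatorname{cl}(P+Ry)\cap w^\perp$. In either case let $z$ solve the problem with $q=w-Mx$, and put

$$w'=q+Mz=w+M(z-x)\in P^*.$$

In the first case $w'\perp Cy$, and in the second $w'\perp y$. So in both cases $\langle w',x\rangle\ge0$, and

$$|M(z-x)|^2=\langle w'-w,z-x\rangle=-\langle w',x\rangle-\langle w,z\rangle\le0.$$

Hence $x=z+\zeta y$ with $\zeta\in C$, and $\langle w,z\rangle=0$. This proves (12). In the second case it also gives $0=\langle w,\zeta y\rangle=(\operatorname{Im}\zeta)\langle w,iy\rangle$. So $\zeta$ is real, which proves (13).

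(c)⇒(a). Let $M$ be hermitian and positive semidefinite, and let $z^0\in P$ and $w^0=q+Mz^0\in P^*$. The function

$$\varphi(z)=\tfrac12\langle z-z^0,M(z-z^0)\rangle+\langle w^0,z\rangle$$

has gradient $q+Mz$. It is invariant under translation by the subspace $D=\ker M\cap(w^0)^\perp$.

Choose $y\in\operatorname{ri}(P\cap D)$. Put $L=Cy$ if $\langle w^0,iy\rangle=0$, and $L=Ry$ otherwise. Let $K=\operatorname{cl}(P+L)$. Then $L\subset D$ and $w^0\in K^*$. By (12), or by (13) with $w=w^0$, we have $K\cap D\subset P+L$. Therefore

$$W=K\cap D=(P\cap D)+L,$$

and this is a subspace by the choice of $y$.

Both terms of $\varphi$ are nonnegative on $K$. An unbounded sequence in $K\cap W^\perp$ on which $\varphi$ is bounded would thus have a limiting direction in $K\cap D\cap W^\perp=\{0\}$, which is impossible. So $\varphi$ attains its minimum on $K\cap W^\perp$, and hence on $K=W+(K\cap W^\perp)$.

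Let $x$ be a minimizer. Then $w=q+Mx$ belongs to $K^*=P^*\cap L^\perp$, and $\langle x,w\rangle=0$. If $L=Cy$, then $x\in P+L$ by (12). Otherwise $\langle w,iy\rangle=\langle w^0,iy\rangle\ne0$, and $x\in P+L$ by (13). Any $z\in P\cap(x+L)$ solves the problem. □

In real space, closed projections characterize polyhedral cones [8] and are tied to the attainment of quadratic minima [6]. The use of a relative interior point of $P\cap D$ is familiar from closedness criteria for linear images of cones, e.g. [10].

The conditions of Theorem 4 do not suffice for nonhermitian matrices.

EXAMPLE. Write $z=(x+is,\,a+ib)\in C^2$, and let

$$P=\Big\{z\ \Big|\ x,a,b\ge0,\ \ s\le\Big(1-\frac1k\Big)a+kb+\frac{x}{k^2},\ \ k=1,2,\dots\Big\}.$$

Near a point $y\in P$, the cone coincides with a polyhedral cone unless $b=0$ and $s=a$ at $y$. Where it does so, $P+Ry$ is polyhedral, and (12) and (13) hold.

The conditions $b=0$ and $s=a$ force $a=0$, so only $y=e_1=(1,0)$ remains to be checked. The cone $P+Ce_1=\{a\ge0,\ b\ge0\}$ is closed. Also $P+Re_1\supset\{a\ge0,\ b>0\}$, so every $w\in P^*\cap e_1^\perp$ has $w_1=0$, and (13) is vacuous. Thus $P$ has property (H).

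Now take

$$M=\begin{bmatrix}0&i\\ i&0\end{bmatrix},\qquad q=\begin{bmatrix}-i\\1\end{bmatrix},\qquad w=q+Mz=\begin{bmatrix}-b+i(a-1)\\1-s+ix\end{bmatrix}.$$

Here $M+M^H=0$, and $z=(0,1)$ satisfies (1). Any solution of (1) has $-b=\langle w,e_1\rangle\ge0$. Hence $b=0$, $w_1=0$ and $a=1$. An inequality with $k>x$ then gives $s<1$, so $\langle z,w\rangle=1-s>0$. Thus $P$ does not have property (S).

4\. **Bounds on the departure from polyhedrality.** For $y\in P$ put

$$N(y)=P^*\cap y^\perp,\qquad V(y)=N(y)^\perp,\qquad F(y)=P\cap V(y).$$

The set $F(y)$ is the smallest exposed face containing $y$. It determines $V(y)$, since $N(y)=P^*\cap F(y)^\perp$. Moreover $V(y)\subset N(y)^*=\operatorname{cl}(P+Ry)$. If $P$ has property (H), then (13) and (12) give, respectively,

$$V(y)=\begin{cases}F(y)+Ry&\text{if }iy\notin V(y),\\ F(y)+Cy&\text{if }iy\in V(y).\end{cases} \tag{14}$$

THEOREM 5. *A cone with property* (H) *has at most countably many exposed faces. If it is a semialgebraic subset of $R^{2n}$, it is polyhedral.*

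**Proof.** Call a subspace $V$ *perfect* for a closed convex cone $K$ if $K\cap V$ spans $V$ and $K^*\cap V^\perp$ spans $V^\perp$. A given $K$ has at most countably many perfect subspaces. This is the conic form of a classical fact on perfect faces (cf. [12, §2.2]), and we recall the argument.

To each perfect $V$ attach the nonempty open set $\operatorname{ri}(K\cap V)-\operatorname{ri}(K^*\cap V^\perp)$. Suppose that the sets attached to $V$ and $V'$ share a point $x-w=x'-w'$. Then

$$|x-x'|^2=-\langle x,w'\rangle-\langle x',w\rangle\le0,$$

so $x=x'$. Every vector of $K^*\cap V'^\perp$ is then orthogonal to a relative interior point of $K\cap V$, and hence to $V$. Thus $V\subset V'$, and by symmetry $V=V'$. The open sets are therefore disjoint, which proves countability.

Let $F$ be an exposed face of $P$. The sets $N=N(y)$ and $V=V(y)$ are the same for all $y\in\operatorname{ri}F$. Also $F=P\cap V$, and $N$ spans $V^\perp$. If $iy\notin V$ for some such $y$, then (14) shows that $V$ is perfect for $P$.

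Otherwise $iF\subset V$, and by (14) $V$ is the complex span of $F$. For $m=1,2,\dots$ let $P_m$ be the closed convex cone generated by the sets $e^{i\theta}P$ with $|\theta|\le1/m$. Its polar is

$$P_m^*=\{w\mid e^{i\theta}w\in P^*\text{ for }|\theta|\le1/m\}.$$

The set $P_m\cap V$ contains $F$ and $e^{i/m}F$, so it spans $V$. Since $V^\perp$ is a complex subspace, a closed ball of $V^\perp$ contained in $\operatorname{ri}N$ lies in $P_m^*$ for large $m$. For such $m$, the subspace $V$ is perfect for $P_m$.

In all, there are only countably many possibilities for $V$, and hence for $F$.

If $P$ is semialgebraic, so is the set of orthogonal projections onto the subspaces $V(y)$, $y\in P$, by the Tarski–Seidenberg theorem. This set is countable, and therefore finite. So $P$ has finitely many exposed faces. After its lineality space is factored out, $P$ is either $\{0\}$ or the closed convex hull of its exposed rays [11, Corollary 18.7.1]. Hence $P$ is polyhedral. □

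The next theorem shows that Theorem 2 is best possible, and that so is Theorem 3 when $n\ge3$.

THEOREM 6. *Let $P\subset C^n$ have property* (H).

(a) *The extreme rays of $P$ are covered by countably many complex hyperplanes through $0$. The set $\operatorname{ext}P$ has Hausdorff dimension at most $2n-4$, and is at most countable if $n=2$.*

(b) *If $n\ge3$, no face of $P$ is a circular cone of dimension greater than $2n-3$.*

**Proof.** (a) Let $y\in\operatorname{ext}P$. If $iy\notin V(y)$, then $F(y)+Ry$ is a subspace by (14). Hence $y\in\operatorname{ri}F(y)$, and $F(y)=R_+y$. By Theorem 5 there are at most countably many such rays, and each lies in a complex hyperplane.

If $iy\in V(y)$, then $y$ lies in the complex subspace $V(y)\cap iV(y)$. This subspace is proper because $y$ is a boundary point of $P$. By Theorem 5 only countably many such subspaces occur. This proves the first assertion.

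A complex hyperplane $\Pi$ has dimension $2n-2\ge2$, so an extreme ray contained in $\Pi$ lies on the boundary of $P\cap\Pi$ relative to $\Pi$. The unit vectors on the boundary of a convex cone in $R^d$ form a set of Hausdorff dimension at most $d-2$, and there are at most two of them if $d=2$. The remaining assertions follow.

(b) Suppose that a face $G$ is circular of dimension $d\ge2n-2\ge4$. The set $\operatorname{ext}G\subset\operatorname{ext}P$ is homeomorphic to a sphere of dimension $d-2$. By (a) and Baire's theorem, some complex hyperplane $\Pi$ contains a nonempty relatively open part of $\operatorname{ext}G$. Such a part has the same span as $G$. Hence $\operatorname{span}G=\Pi$ and, since $G$ is a face, $G=P\cap\Pi$. By (12),

$$G+Cy=(P+Cy)\cap\Pi\ \text{ is closed for every }y\in G. \tag{15}$$

For $y\in\operatorname{ext}G$ let $\nu(y)\in\Pi$ be the inner unit normal to $G$ at $y$. Fix $x\in\operatorname{ri}G$. Then $G\cap Cx$ is a pointed plane sector with $x$ in its relative interior. For the unit vector $y$ on either edge of this sector, write $x=\alpha y+\beta iy$ with $\alpha,\beta$ real. The two values of $\beta$ have opposite signs, and

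$$\beta\langle\nu(y),iy\rangle=\langle\nu(y),x\rangle>0.$$

So the continuous function $\langle\nu(y),iy\rangle$ takes both signs on the connected set $\operatorname{ext}G$. Choose $y$ where it vanishes.

The closure of $G+Cy$ is then the half-space $\{z\in\Pi\mid\langle\nu(y),z\rangle\ge0\}$, whose boundary in $\Pi$ has dimension $d-1\ge3$. But $G\cap\nu(y)^\perp=R_+y$, so $G+Cy$ meets this boundary only in the plane $Cy$. This contradicts (15). □

Finally, the cones by which [1, Theorem 6] represents pairs of dual programs are products. Nonpolyhedral cones with property (H) can be products only in a trivial way.

THEOREM 7. *Let $P_1\subset C^{n_1}$ and $P_2\subset C^{n_2}$ be closed convex cones such that $P_1\times P_2$ has property* (H). *If $P_2$ is not a complex subspace, then $P_1$ is polyhedral.*

**Proof.** We first find $u\in P_2$ and $v\in P_2^*\cap u^\perp$ with $\langle v,iu\rangle\ne0$. Suppose there are none. Each $x\in C^{n_2}$ has a Moreau decomposition $x=u-v$ with $u\in P_2$ and $v\in P_2^*\cap u^\perp$. The gradient of $\operatorname{dist}(\cdot,P_2)^2$ at $x$ is $-2v$, and $\langle v,ix\rangle=\langle v,iu\rangle=0$. The distance to $P_2$ is thus constant on every circle $\{e^{i\theta}x\}$. Then $P_2$ is a complex subspace, contrary to hypothesis.

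Given $y\in P_1$, apply (13) at the point $(y,u)$ with $w=(0,v)$. The cone $(P_1\times P_2)+R(y,u)$ contains $(P_1+Ry)\times\{0\}$. By (13) it also contains the closure of this set. Taking first components shows that $P_1+Ry$ is closed.

Now let $L$ be any real subspace of $C^{n_1}$, and choose $y\in\operatorname{ri}(P_1\cap L)$. The closed cone $P_1+Ry$ meets $L$ in a subspace, so $P_1+L$ is closed [11, Theorem 9.1]. Thus all real-linear projections of $P_1$ are closed. By Mirkil's theorem [8], such a cone is polyhedral. □

In particular, if $P$ is one of the cones of Theorem 2, then $P$ and $R_+\subset C$ both have property (C), while $P\times R_+$ does not even have property (H).
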